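# The Resolution of Bayesian Network Gains on Multi-Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational gain functions weigh the likelihood gain of an edge against the reciprocal of its local sample size, the number of groundings of its family. For i.i.d. data, this reciprocal is also the order of the largest true gain that can go unnoticed. We ask how large a true gain can go unnoticed in a database with $N$ individuals per population. For unary and binary functors over distinct populations, we find the answer up to constant factors. The largest gain that cannot be told apart from pure noise is $\Theta(N^{-\kappa})$. If it takes $\ell=0,1,2,3,4,5,\ldots$ relationships to connect the two ends of the edge, then
$$\kappa=1,\ 2,\ 2,\ 7/2,\ 4,\ 5,\ldots,$$
with one exception: a triangle of relationships can lower $7/2$ to $3$. The local sample size therefore overstates the information in the data for every family with three or more population variables. The proof rests on a general bound for the signed subgraph densities of any population whose samples look random.

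keywords: Model Selection, Statistical-Relational Learning, Bayesian Networks, Minimax Testing

## Introduction

A Bayesian network (BN) structure learner must often conclude that an edge is not worth adding. With $n$ i.i.d. rows this conclusion has a guarantee: if the data look independent, the true log-likelihood gain per row is $O(1/n)$. The AIC and BIC penalties have the same order, up to a logarithm.

Schulte and Gholami (n.d.; 2017) carry these penalties over to multi-relational data. Their normalized gain replaces $n$ by the *local sample size* of the expanded family. With $k$ population variables and $N$ individuals per population, this is $N^k$. We ask what becomes of the guarantee.

*How large can the true gain of an edge be if the database shows no trace of it?*

We call this quantity the **resolution** of the edge. Counting groundings suggests $N^{-k}$, and counting independent groundings gives $O(1/N)$. For most families neither is the right order.

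**Approach.** A dependency can hide in individuals too rare to be sampled, or in biases too weak to be detected. Our lower bounds combine these along a chain of relationships. The upper bounds must exclude every other way of hiding. The difficulty is that a population may look random with only constant probability, whereas we must bound its frequencies to within a high power of $1/N$. We show that a random half of the sample from such a population looks random after a few individuals are deleted, and that their number has an exponential tail.

**Contributions.**

1. We determine the resolution at pure noise for every family of unary and binary terms over distinct populations. The lower bound holds at every positive null model. The upper bound places no restriction on the alternative.
2. We bound the signed density of every graph in a population whose samples look random. To our knowledge this bound is new, as are the sharp rates for chains of relationships.

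**Paper Organization.** After related work and notation, we define resolution and state the main theorem. We then construct hidden gains and prove that no larger gain can be hidden.

## Related Work

**Relational Model Selection.** The gain we study is that of the frequency log-likelihood (Schulte 2011). Schulte and Gholami consider its consistency for a fixed population. Our question concerns all populations at a given sample size, and we do not use their consistency theorem. Kuželka et al. (2018) prove an effective sample size of order at least $N$ for relational frequencies. At pure noise we improve this to the optimal order $N^\kappa$.

**Degenerate Network Statistics.** Subgraph statistics can fluctuate on scales far below $N^{-1/2}$ (Janson and Nowicki 1991). Le Minh (2026) gives inference that is uniform across these scales, under conditions that include a bound on the kurtosis of each projection. Such conditions exclude rare individuals, who are essential to our rates.

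**Testing against Random Graphs.** Lovász (2011) and Bangachev and Bresler (2025) compare signed densities of different graphs, the latter to find which counts make the best tests. We ask how large a prescribed density can be when *every* test fails. Our doubling of graphs is the standard device of this literature.

**Detection and Concentration.** Hiding an effect in a rare subpopulation goes back to Bahadur and Savage (1956). Our likelihood ratio calculation is standard (Ingster and Suslina 2003). Kania, Wasserman, and Balakrishnan (2025) test homogeneity of binomial random effects, which is the problem of Lemma 4 with independent columns. Lemma 2 is a variant of inequalities of Talagrand (1995), proved by his induction method.

## Background and Notation

We write $[N]=\{1,\ldots,N\}$ and take $N$ large. The letters $c$ and $K$ denote small and large positive constants, which depend neither on $N$ nor on the unknown world defined below.

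### First-Order Bayesian Networks

The nodes of a first-order BN are terms such as $Rating(User,Movie)$. Each has a finite domain with at least two values. We fix a child $X$, its current parents $\boldsymbol Z$, and a candidate parent $Y$. This **family** contains $k$ population variables, and we assume that each ranges over its own population.

The **scope** of a term is its nonempty set of population variables. We consider only scopes of terms in the family, and write $e_X,e_Y$ for those of $X,Y$. We abbreviate $\{A,B\}$ as $AB$. A **cell** is the joint value of all terms with a given scope, for one tuple of individuals.

### Relational Data

A **world** $w$ specifies:

1. For each population variable, a distribution on a finite set of unobserved *types*.
2. For each scope $e$, a distribution $Q_e$ of the cell given the types of its individuals.

A **database of size $N$** draws $N$ independent types for each variable, and then draws all cells independently given the types. Only the cells are observed. The number of types is unrestricted, so this includes sampling with replacement from any finite relational structure.

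Let $p_w$ be the distribution of $(X,Y,\boldsymbol Z)$ at one grounding. The gain in frequency log-likelihood from adding $Y\to X$ is a conditional mutual information, computed from database frequencies. Its limit is the **true gain**
$$\gamma(w)=I_{p_w}(X;Y\mid \boldsymbol Z).$$

A world is **null** if $\gamma(w)=0$, and **positive** if every $Q_e$ gives positive probability to every value. In a **noise world**, all ground terms are independent, and each term has a fixed distribution with full support. Noise worlds are positive and null.

## The Resolution of an Edge

**Definition 1** *Fix $\delta\in(0,1/2)$ and a null world $w_0$. The **resolution** $\rho_N(w_0)$ is the infimum of all $r$ for which some randomized test on databases of size $N$ satisfies:*

1. *The world $w_0$ passes with probability at least $1-\delta$.*
2. *Every world $w$ with $\gamma(w)>r$ passes with probability at most $\delta$.*

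The test may use the entire database, so lower bounds apply to every score and gain function. An upper bound gives a confidence limit for $\gamma$ that is valid in every world: report $r$ when the test is passed, and $\infty$ otherwise.

Write $p_0=p_{w_0}$. The $N$ groundings $(i,\ldots,i)$ are i.i.d., so they estimate $p_w$ to within $O(N^{-1/2})$. For positive null $w_0$ we have $\gamma(w)\le \mathrm{KL}(p_w\|p_0)\le K\|p_w-p_0\|_\infty^2$. This gives the baseline
$$\rho_N(w_0)=O(1/N).\tag{1}$$

### Relational Distance

A set of scopes is **connected** if its intersection graph is connected. If no connected set contains both $e_X$ and $e_Y$, then $\gamma=0$ in every world. We exclude this case. The **distance** $\ell$ is the least number of non-unary scopes in a connected set containing both.

Every such set contains a **chain**: a list from $e_X$ to $e_Y$ in which consecutive scopes intersect and all others are disjoint. Unary scopes occur only at the ends of a chain. If all scopes are unary or binary, the binary scopes of a chain form a path.

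The **triangle case** holds if $\ell=3$ and, after possibly exchanging $X$ and $Y$, there are scopes $AB,AC,BC,CD$ on four distinct variables with $e_X=AB$ and $e_Y\in\{CD,\{D\}\}$. Define
$$\kappa=\begin{cases}\ell+1&\text{if }\ell\le1,\\ 7/2&\text{if }\ell=3\text{, outside the triangle case},\\ \ell&\text{otherwise.}\end{cases}$$

**Theorem 1** *Suppose that all scopes are unary or binary. Then $\rho_N(w_0)=\Omega(N^{-\kappa})$ for every positive null world, and $\rho_N(w_0)=\Theta(N^{-\kappa})$ for every noise world.*

| Edge $Y\to X$ | Current parents | Local sample size | $1/\rho_N$ at noise |
|---|---|---|---|
| Gender(U) → Age(U) | none | $N$ | $N$ |
| Rating(U,M) → Age(U) | none | $N^2$ | $N^2$ |
| Fame(A) → Age(U) | Rating(U,M), ActsIn(A,M) | $N^3$ | $N^2$ |
| Size(G) → Age(U) | Rating(U,M), ActsIn(A,M), Employs(G,A) | $N^4$ | $N^{7/2}$ |
| Employs(G,A) → Rating(U,M) | ActsIn(A,M), Follows(U,A) | $N^4$ | $N^3$ |

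Table 1: Examples with users U, movies M, actors A and agencies G. The last row is the triangle case.

Since $k\ge\ell+1$, we have $\kappa=k$ exactly when $k=\ell+1\le2$. In all other cases $\kappa\le k-1/2$. A true gain can then exceed the normalized BIC penalty by a factor of order at least $\sqrt N/\log N$ and still escape every test.

Increasing the arity does not help when the two ends of the edge share a variable.

**Proposition 1** *Allow scopes of any size. If $e_X$ and $e_Y$ intersect and are not both unary, both conclusions of Theorem 1 hold with $\kappa=2$.*

## Hiding a Gain

Fix a positive null world $w_0$. It suffices to find a world $w$ with $\gamma(w)=\Omega(N^{-\kappa})$ whose database distribution has total variation distance less than $1-2\delta$ from that of $w_0$.

### The Construction

Choose a set $\mathcal E$ of scopes containing $e_X$ and $e_Y$, and a connected graph of **links** on $\mathcal E$. Each link joins two scopes and is located at a variable they share. Extend the type of each individual by the following independent items:

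- a fair sign for each link located at its variable;
- a flag that makes it **rare** with probability $c/N$.

For each term, take the function that is $1$ at its first value, $-1$ at its second, and $0$ elsewhere. Let $\eta_e$ be the product of these functions over the terms with scope $e$. For $e\in\mathcal E$, replace $Q_e$ by
$$Q_e+a_e\sigma_e\eta_e.$$
Here $\sigma_e$ is the product of the signs that the cell's individuals carry for the links at $e$. The **amplitude** $a_e\in[0,c]$ depends only on their flags. For small $c$ this defines a world $w$.

**Lemma 1** *We have $\gamma(w)\ge\theta^2$, where $\theta=\mathbb E\prod_{e\in\mathcal E}a_e$.*

*Proof.* Expand the product of the cell distributions at one grounding. A nonempty proper subset of $\mathcal E$ contains exactly one end of some link, so its summand vanishes on averaging that link's sign. Hence
$$p_w=p_0+\theta\,q\prod_{e\in\mathcal E}\eta_e,$$
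where $q$ is the marginal of $p_0$ on the remaining cells. The added function sums to zero over $X$, and also over $Y$. Thus $p_w$ and $p_0$ have the same marginals on $(X,\boldsymbol Z)$ and on $(Y,\boldsymbol Z)$. Since $w_0$ is null, $\gamma(w)=\mathrm{KL}(p_w\|p_0)$. Finally $\|p_w-p_0\|_1\ge2\theta$, and Pinsker's inequality applies. ∎

To **cover** $e$ by a variable $v\in e$ is to set $a_e=c$ when the individual at $v$ is rare, and $a_e=0$ otherwise. A pair of scopes is covered by their common variable.

In cases 1–4 below, $\mathcal E$ is a chain with binary scopes $e_1,\ldots,e_\ell$, and consecutive scopes are linked. In cases 2–5, unary members of $\mathcal E$ have amplitude $c$.

1. If $\ell=0$, give the single scope amplitude $cN^{-1/2}$.
2. If $\ell=1$, cover $e_1$. If $\ell\ge2$ is even, cover the pairs $(e_1,e_2),(e_3,e_4),\ldots$.
3. If $\ell\ge5$ is odd, give $e_3$ amplitude $cN^{-1/2}$, and cover $(e_1,e_2),(e_4,e_5),\ldots$.
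4. If $\ell=3$ outside the triangle case, give $e_1$ amplitude $cN^{-3/4}$, and cover $(e_2,e_3)$.
5. In the triangle case, take $\mathcal E=\{AB,AC,BC,CD,e_Y\}$. Link $AB$ to $AC$ and to $BC$, link $AC$ to $CD$, and link $CD$ to $e_Y$ if they differ. Cover $AC,BC,CD$ by $C$, and give $AB$ amplitude $cN^{-1/2}$.

Each covering variable contributes one factor $c/N$ to $\theta$. In every case $\theta=\Theta(N^{-\kappa/2})$.

### Indistinguishability

Condition on the original types. By positivity, the sum of $\eta_e^2/Q_e$ over cell values is at most a constant $\beta$. In case 1, the $\chi^2$ divergence from $w_0$ is at most $(1+\beta c^2/N)^N-1$, which is small for small $c$.

In the other cases, no rare individual is sampled with probability at least $1-kc$. Condition on this event, so that all covered scopes are unperturbed. In cases 3–5 one perturbed binary table remains, with amplitude $\epsilon$, row signs $\sigma_i$ and column signs $\tau_j$.

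In cases 3 and 5, these signs affect no other cell. In case 4, let $\tau$ belong to the link between $e_1$ and $e_2$, so that it affects no other cell. There we also condition on $\sigma$, taking $\sigma_i=1$ if $e_1$ has no other link.

Let primes denote independent copies, except that $\sigma'=\sigma$ in case 4. For this table,
$$1+\chi^2=\mathbb E\prod_{i,j}(1+\epsilon^2\beta_{ij}\sigma_i\sigma_i'\tau_j\tau_j'),\qquad 0\le\beta_{ij}\le\beta.$$
Every monomial has nonnegative expectation, so we may increase each $\beta_{ij}$ to $\beta$. Put $R=\sum_i\sigma_i\sigma'_i$. Using $1+x\le e^x$ and then $\cosh x\le e^{x^2/2}$ gives
$$1+\chi^2\le\mathbb E\exp(\beta^2\epsilon^4NR^2/2).$$

In case 4, $R=N$, and the bound is $\exp(\beta^2c^4/2)$. In cases 3 and 5, $R$ is a sum of $N$ fair signs. Its even moments are at most those of a Gaussian with variance $N$, so the bound is at most $(1-\beta^2c^4)^{-1/2}$. Both expressions tend to $1$ as $c\to0$. Removing this table's perturbation therefore costs arbitrarily little in total variation.

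Only unary perturbations are left. The sign in each now affects a single cell, and averaging it restores $Q_e$. This proves the lower bound of Theorem 1.

For Proposition 1, take $\mathcal E=\{e_X,e_Y\}$ and a shared variable $v$. Link the scopes at $v$ if they differ, cover each non-unary one by $v$, and give a unary one amplitude $c$. Then $\theta=\Theta(1/N)$, and the same argument applies.

## Certifying a Small Gain

Now let $w_0$ be a noise world. For a quantity $\Phi(w)\ge0$, write $\Phi\preceq r_N$ if, for every $\delta\in(0,1/2)$, there are a constant $K$ and tests such that:

- noise passes with probability at least $1-\delta$;
- every world that passes with probability greater than $\delta$ has $\Phi(w)\le Kr_N$.

Our goal is $\gamma\preceq N^{-\kappa}$. All rates will be powers of $N$. We use three rules.

**Combination.** Finitely many bounds can be used together, by intersecting their tests with smaller error levels.

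**Simulation.** Suppose that a fixed randomized procedure turns a database of $w$ into one of size at least $cN$ from a world $w'$, and turns noise into noise. Then bounds for $w'$ can be certified from the database of $w$.

**Variance.** If a statistic $T$ has $\mathrm{Var}_wT\preceq r_N^2$, then $|\mathbb E_wT-\mathbb E_{w_0}T|\preceq r_N$. To see this, add the check $|T-\mathbb E_{w_0}T|\le Kr_N$ and apply Chebyshev's inequality to both worlds. Noise satisfies the variance bound because it passes that bound's test.

### Signed Densities

A **signed world** on a simple graph $F$ has a population for each vertex and a $\pm1$-valued term $W_e$ for each edge. Its noise world consists of independent fair signs. Its **density** is $t(F)=\mathbb E\prod_eW_e$, evaluated at one grounding.

Let $\lambda(F)$ be the largest number of edges in a subgraph of $F$ that consists of vertex-disjoint paths.

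**Theorem 2** *For every graph $F$, we have $|t(F)|\preceq N^{-\lambda(F)/2}$.*

The proof uses the following deletion lemma.

**Lemma 2** *Let $x\in\Omega^N$ have i.i.d. coordinates, with $\Omega$ finite. Let $I$ be an independent uniformly random subset of $[N]$. For $\mathcal A\subseteq\Omega^N$ with $P(\mathcal A)>0$, put*
$$d_{\mathcal A}=\min_{y\in\mathcal A}|\{i\in I:x_i\ne y_i\}|.$$
*Then $\mathbb E\,2^{d_{\mathcal A}}\le1/P(\mathcal A)$.*

*Proof.* Use induction from the trivial case $N=0$. Let $\mathcal B$ be the projection of $\mathcal A$ onto the first $N-1$ coordinates. Let $\mathcal A_\omega$ be its section at $x_N=\omega$, and put $r(\omega)=P(\mathcal A_\omega)/P(\mathcal B)\in[0,1]$.

If $N\notin I$, then $d_{\mathcal A}=d_{\mathcal B}$. Otherwise $d_{\mathcal A}\le\min(1+d_{\mathcal B},d_{\mathcal A_\omega})$. By induction,
$$\mathbb E[2^{d_{\mathcal A}}\mid x_N=\omega]\le\frac{1+\min(2,1/r)}{2P(\mathcal B)}\le\frac{2-r}{P(\mathcal B)}.$$
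The last step is immediate for $r\le1/2$, and otherwise is equivalent to $(2r-1)(r-1)\le0$. Average over $\omega$ and use $2-\mathbb Er\le1/\mathbb Er=P(\mathcal B)/P(\mathcal A)$. ∎

*Proof of Theorem 2.* Let $F$ have vertex set $V$, with $|V|=n$. The test requires, for every $S\subseteq V$ and all weights $u_v:[N]\to[-1,1]$,
$$\Big|\sum_{\boldsymbol i\in[N]^{V\setminus S}}\ \prod_{v\notin S}u_v(i_v)\prod_{e\in F-S}W_e(\boldsymbol i_e)\Big|\le KN^{\,n-|S|-\lambda(F-S)/2}.\tag{2}$$

*Noise passes.* Fix $S$ and the weights, and expand the $2N$-th moment of the sum. Each monomial in the signs has expectation $0$ or $1$. So the moment does not decrease if we set all weights to $1$ and keep only the edges of an optimal union of paths in $F-S$.

The sum then factors over $n-|S|-\lambda(F-S)$ paths, counting isolated vertices. Each factor satisfies
$$|\mathbf 1^\top W_1\cdots W_s\mathbf 1|\le N\prod_j\|W_j\|.$$
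An $N\times N$ matrix of independent fair signs obeys $P(\|W\|>K(\sqrt N+u))\le2e^{-u^2}$ for $u>0$ (Vershynin 2018, Theorem 4.4.5). Hence $\|W\|$ has $L^{2N}$ norm $O(\sqrt N)$. The matrices are independent, so the $L^{2N}$ norm of the sum has at most the order of the right side of (2).

By Markov's inequality, the sum exceeds $K'$ times this norm in absolute value with probability at most $(K')^{-2N}$. By multilinearity we need only check the at most $2^{nN}$ choices of $\pm1$ weights for each $S$. A union bound succeeds for large $K'$.

*Reduction to deterministic cells.* Suppose that $w$ passes with probability greater than $\delta$. Draw a database of size $M$ from $w$, and regard it as a world $w_M$ whose types are its individuals, chosen uniformly. Its cells are functions of the types.

The density and the passing probability of $w_M$ are averages over tuples of indices. As $M\to\infty$ with $N$ fixed, all but an $O(1/M)$ fraction of these tuples have no repeated index. Likewise, all but an $O(1/M)$ fraction of pairs of tuples are disjoint. So both averages converge in probability to their values for $w$. It therefore suffices to treat worlds with deterministic cells.

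*Passing worlds have small density.* Let $x_i$ list the types of the $i$-th individuals of all populations. Let $\mathcal A$ be the set of $x$ whose database satisfies (2), so that $P(\mathcal A)>\delta$. Take $I$ and $d=d_{\mathcal A}$ from Lemma 2, and put
$$\Sigma=\sum_{\boldsymbol i\in I^V}\prod_{e\in F}W_e(\boldsymbol i_e).$$
Since $I$ is independent of the database, $\mathbb E\Sigma=t(F)\,\mathbb E|I|^n$. Also $\mathbb E|I|^n\ge(N/2)^n$.

Choose $y\in\mathcal A$ that agrees with $x$ on $I\setminus J$, where $J\subseteq I$ and $|J|=d$. Group the summands of $\Sigma$ by the set $S=\{v:i_v\in J\}$ and by the indices on $S$. For each $S$ there are $d^{|S|}$ choices of these indices.

Within a group, edges inside $S$ contribute a fixed sign. Edges leaving $S$, together with the restrictions $i_v\in I\setminus J$, contribute weights $u_v$. All other cells agree with those of $y$. Thus (2), applied to $y$, bounds the group.

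Deleting a vertex removes at most two edges from a union of disjoint paths, so $\lambda(F-S)\ge\lambda(F)-2|S|$. It follows that
$$|\Sigma|\le K(1+d)^nN^{\,n-\lambda(F)/2}.$$
Finally $\mathbb E(1+d)^n\le K\,\mathbb E2^d\le K/\delta$. ∎

### Short Chains

Distances $1$ and $3$ need sharper bounds. For $S\subseteq V$, let the **double** $F^S$ consist of two copies of $F$ glued along $S$, with the edges inside $S$ deleted. We can simulate the resulting signed world by splitting each sample outside $S$ into halves. So Theorem 2 applies to $F^S$.

Let $\hat t$ be the average of $\prod_eW_e$ over all groundings. If two groundings agree exactly on $S$, the product of their summands has expectation $t(F^S)$. Disjoint groundings are independent. Hence
$$\mathrm{Var}\,\hat t\le\sum_{S\ne\emptyset}N^{-|S|}|t(F^S)|.\tag{3}$$

**Lemma 3**

1. *If $F$ is connected and has an edge, then $|t(F)|\preceq N^{-1}$.*
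2. *If $F$ has a spanning path $ABCD$, each summand of (3) is $\preceq N^{-4}$, except possibly for $S=\{B\}$ and $S=\{C\}$.*
3. *If $F$ is a 4-cycle, then $|t(F)|\preceq N^{-2}$.*

*Proof.* For part 1, two or more edges give $\lambda(F)\ge2$. If $F$ is a single edge, its double along either vertex is a two-edge path. Then (3) is $\preceq N^{-2}$, and the variance rule applies.

For part 2, it suffices to check that $\lambda(F^S)\ge8-2|S|$. This is trivial for $|S|=4$. For $|S|=3$, an edge at the remaining vertex doubles to a two-edge path. For $S=\{A,B\}$, the double contains the path $DCBC'D'$, and $\{C,D\}$ is symmetric. For any other pair, $AB$ and $CD$ double to disjoint two-edge paths. For $S=\{A\}$ or $\{D\}$, the double contains a six-edge path.

For part 3, every vertex of a 4-cycle is an end of a spanning path. So there are no exceptions in part 2, and the variance rule applies. ∎

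For an edge $AB$, let $\bar W(a,b)$ be the mean of its sign given the types $a,b$. Its **bias at $B$** is the function $\phi(b)=\mathbb E_a\bar W(a,b)$. Norms of $\phi$ refer to the type distribution.

**Lemma 4** *We have $\|\phi\|_2\preceq N^{-1/2}$ and $\|\phi\|_1\preceq N^{-3/4}$.*

*Proof.* The first bound holds because $\|\phi\|_2^2$ is the density of the edge doubled along $B$.

For the second, choose an integer $m\in[\sqrt N,\sqrt N+2]$ with the parity of $N-1$. Let $g_j$ be the indicator of $|\sum_iW(i,j)|>m$, and let $T=N^{-1}\sum_jg_j$.

*Mean.* Given its type $b$, a column consists of i.i.d. signs with mean $\phi(b)$. So $\mathbb ET=\mathbb E\,G(\phi(b))$, where $G$ is an even function. Let $q\ge cN^{-1/2}$ be the probability that $N-1$ fair signs sum to $m$. Differentiating the two binomial tails gives
$$G'(u)=\tfrac12Nq\,(1-u^2)^{(N-1-m)/2}\big[(1+u)^m-(1-u)^m\big].$$
This is nonnegative on $[0,1]$, and at least $cNu$ on $[0,N^{-1/2}]$. Thus
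$$\mathbb ET-G(0)\ge c\,\mathbb E\min(N\phi^2,1).$$

*Variance.* Put $H(b,b')=\mathbb E_a\bar W(a,b)\bar W(a,b')$. For independent $b,b'$, the quantity $\mathbb EH^2$ is the density of a 4-cycle, obtained by doubling the edge twice. Lemma 3 gives $\mathbb E|H|\preceq N^{-1}$.

Given the types $b,b'$ of columns 1 and 2, the pairs $(W(i,1),W(i,2))$ are i.i.d. with covariance $H(b,b')-\phi(b)\phi(b')$. If $|\phi(b)|,|\phi(b')|\le1/2$, their correlation $\varrho$ is at most $4/3$ times this covariance in absolute value.

In that case, expand $g_1$ and $g_2$ in products of standardized entries. Products over row sets $U,U'$ have inner product $\varrho^{|U|}$ if $U=U'$, and $0$ otherwise. Cauchy–Schwarz gives $|\mathrm{Cov}(g_1,g_2\mid b,b')|\le|\varrho|$ (cf. Witsenhausen 1975).

The remaining pairs $b,b'$ have probability at most $8\|\phi\|_2^2$. The conditional means $G(\phi(b))$ and $G(\phi(b'))$ are independent. Therefore
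$$\mathrm{Var}\,T\le N^{-1}+K\,\mathbb E|H|+K\|\phi\|_2^2\preceq N^{-1}.$$

*Conclusion.* The variance rule gives $\mathbb E\min(N\phi^2,1)\preceq N^{-1/2}$. So the part of $\phi$ where $|\phi|\le N^{-1/2}$ has $L^2$ norm $\preceq N^{-3/4}$. The rest is supported on a set of probability $\preceq N^{-1/2}$. By Cauchy–Schwarz, its $L^1$ norm is $\preceq N^{-1/4}N^{-1/2}$. ∎

**Lemma 5** *Let $F$ be connected and contain a path $ABCD$, but neither $AC$ nor $BD$. Then $|t(F)|\preceq N^{-7/4}$.*

*Proof.* By Theorem 2 we may assume $\lambda(F)=3$. Let $\phi$ be the bias of $AB$ at $B$, and $\psi$ the bias of $CD$ at $C$.

Suppose that $F$ has four vertices. The 4-cycle is covered by Lemma 3, so let $F$ be the path. With $a,b$ the types at $C,B$,
$$t(F^{\{B\}})=\mathbb E_b\Big[\phi(b)^2\big(\mathbb E_a\bar W_{BC}(b,a)\psi(a)\big)^2\Big]\le\|\phi\|_2^2\|\psi\|_1^2\preceq N^{-5/2}.$$
The same bound holds for $\{C\}$. With Lemma 3, this makes (3) $\preceq N^{-7/2}$, and the variance rule applies.

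Suppose that $F$ has further vertices. None is adjacent to another further vertex, to $A$, or to $D$, since that would give $\lambda(F)\ge4$. For the same reason, $B$ and $C$ cannot both have further neighbors. By symmetry, all further vertices are leaves at $C$.

Let $E$ be one of them, and let $\psi'$ be the bias of $CE$ at $C$. The edge $AD$ is absent, since it would give the path $ECBAD$. Averaging first over $A,D,E$ yields
$$|t(F)|\le\|\phi\|_1\|\psi\|_2\|\psi'\|_2\preceq N^{-7/4}.\qquad∎$$

### From Densities to Gains

Let $\pi_e$ be the distribution of cell $e$ under noise. For a joint value $s$ of the family and a set $\mathcal E$ of scopes, put
$$u_e^s=\mathbf 1[\text{cell }e=s_e]-\pi_e(s_e),\qquad m_s(\mathcal E)=\mathbb E_w\prod_{e\in\mathcal E}u_e^s.$$
The **moment** $m_s(\mathcal E)$ factors over the connected components of $\mathcal E$, and each factor lies in $[-1,1]$. Expanding indicators gives
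$$p_w(s)=\sum_{\mathcal E}m_s(\mathcal E)\prod_{e\notin\mathcal E}\pi_e(s_e).\tag{4}$$

Call a pair $(\mathcal E,\mathcal E')$ **joining** if one component of $\mathcal E\cup\mathcal E'$ contains both $e_X$ and $e_Y$. The next lemma allows scopes of any size.

**Lemma 6** *If $p_w\ge p_0/2$, then $\gamma(w)\le K\max|m_s(\mathcal E)\,m_{s'}(\mathcal E')|^2$, where the maximum is over all $s,s'$ and all joining pairs.*

*Proof.* Write $p=p_w$, and consider the minors
$$p(x,y,z)p(x',y',z)-p(x,y',z)p(x',y,z).\tag{5}$$
Their sum over $x',y'$ is $p(x,y,z)p(z)-p(x,z)p(y,z)$. Since $\mathrm{KL}\le\chi^2$ and $p$ is bounded below, $\gamma(w)$ is at most $K$ times the largest squared minor.

Substitute (4) into (5). We show that non-joining pairs cancel. Fix the union $\mathcal E\cup\mathcal E'$ of such a pair. Let $\mathcal H$ be its component containing $e_Y$, or the empty set if $e_Y$ is absent. Then $e_X\notin\mathcal H$.

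For fixed $z$, the summand of (4) for any subset $\mathcal E$ of this union has the form
$$f(\mathcal E\cap\mathcal H;y)\,g(\mathcal E\setminus\mathcal H;x).$$
If $\mathcal H$ is empty, $f$ is the probability of $y$ under noise. Exchange the parts of $\mathcal E$ and $\mathcal E'$ that lie in $\mathcal H$. This is an involution that preserves the union. It matches each summand of the first product in (5) with an equal summand of the second. ∎

The hypothesis $p_w\ge p_0/2$ can be certified, because the groundings $(i,\ldots,i)$ give $\|p_w-p_0\|_\infty\preceq N^{-1/2}$.

*Proof of the upper bound in Theorem 1.* The case $\ell=0$ is (1), so let $\ell\ge1$.

Consider a connected set of scopes whose binary members form a nonempty graph $F$. Assign each of its unary scopes to one incident edge. For each ground cell of an edge $e$, draw an independent sign whose mean is $u_e^s$ times the unary factors assigned to $e$. Including the unary cells in the types makes this a signed world, whose density is the moment of the set. Under noise the signs are independent and fair. By simulation, all our density bounds apply to this moment.

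Now take a joining pair, and factor its two moments over the components of $\mathcal E$ and those of $\mathcal E'$. By Lemma 6, we must show that the product is $\preceq N^{-\kappa/2}$ in absolute value.

The union contains a chain, and so a path with at least $\ell$ edges. Each of these edges belongs to one of the components. The values of $\lambda$ for the components therefore sum to at least $\ell$, and Theorem 2 bounds the product by $N^{-\ell/2}$. This settles every case with $\kappa=\ell$.

If $\ell=1$, some component has an edge, and Lemma 3 gives $N^{-1}$.

Let $\ell=3$ outside the triangle case. If at least two components have edges, Lemma 3 gives $N^{-2}$. Otherwise a single component contains all edges of the chain. If there are four or more, Theorem 2 gives $N^{-2}$. If there are three, they form a path $ABCD$ with $e_X\in\{\{A\},AB\}$ and $e_Y\in\{\{D\},CD\}$.

If $AC$ were a scope, then $e_X=\{A\}$ would give $\ell\le2$, and $e_X=AB$ would give the triangle case. The same reasoning excludes $BD$. Lemma 5 now gives $N^{-7/4}$. ∎

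*Proof of the upper bound in Proposition 1.* In a joining pair, some component of $\mathcal E$ or $\mathcal E'$ contains a non-unary scope. Choose a variable $v$ in that scope. For $i,j\in[N]$, use index $i$ for $v$ and index $j$ for all other variables. Draw an independent sign whose mean is the product of the component's factors $u_e^s$ at this grounding.

Include the unary cell of $v$, if any, in the row type. Let the column type consist of the other individuals' types and all cells among them. This is a signed world on one edge, and its density is the component's moment. Under noise, each entry has a centered factor from a cell used by no other entry, so the signs are independent and fair. Lemma 3 bounds the moment by $N^{-1}$, and Lemma 6 gives $\gamma\preceq N^{-2}$. ∎

## Conclusions

For ruling out a gain, a database from a positive null world is worth at most $O(N^\kappa)$ i.i.d. rows, and pure noise attains this order. Apart from the triangle case, $\kappa$ depends only on the distance between the ends of the edge. Further parents can multiply the local sample size while leaving the resolution unchanged. If they shorten that distance, they can make it coarser.

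For positive null worlds other than noise, we have shown only that the resolution lies between the orders $N^{-\kappa}$ and $N^{-1}$. We have not treated self-relationships, populations whose sample sizes differ in order, or long chains of higher-arity terms. Direct evaluation of test (2) takes exponential time, and we make no claim about efficient computation.

## References

Bahadur, R. R., and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27:1115–1122.

Bangachev, K., and Bresler, G. 2025. Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202.

Ingster, Y. I., and Suslina, I. A. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janson, S., and Nowicki, K. 1991. The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probability Theory and Related Fields* 90:341–375.

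Kania, L.; Wasserman, L.; and Balakrishnan, S. 2025. Testing random effects for binomial data. arXiv:2504.13977.

Kuželka, O.; Wang, Y.; Davis, J.; and Schockaert, S. 2018. Relational marginal problems: Theory and estimation. In *AAAI*.

Le Minh, T. 2026. Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Lovász, L. 2011. Subgraph densities in signed graphons and the local Simonovits–Sidorenko conjecture. *Electronic Journal of Combinatorics* 18. arXiv:1004.3026.

Schulte, O. 2011. A tractable pseudo-likelihood function for Bayes nets applied to relational data. In *SIAM SDM*, 462–473.

Schulte, O., and Gholami, S. n.d. Consistent Bayesian network scores for multi-relational data. Simon Fraser University.

Schulte, O., and Gholami, S. 2017. Locally consistent Bayesian network scores for multi-relational data. In *IJCAI*, 2693–2700.

Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81:73–205.

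Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Witsenhausen, H. S. 1975. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28:100–113.
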